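# A short proof of asymptotic normality for the randomized pairwise likelihood method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized pairwise likelihood of Mazo, Karlis and Rau keeps each term of a pairwise log-likelihood with probability $\pi_n$. Their main theorem states that, when $\pi_n\to0$, the estimator is asymptotically normal and the correlations between scores drop out of its variance. The original proof uses empirical processes and requires an exponential condition linking $\pi_n$ to the tails of the model. We give a self-contained proof of about one page. Its only probabilistic step is a Taylor expansion of finitely many characteristic functions that do not depend on the sample size. The same argument covers constant and vanishing sampling parameters. It also replaces the exponential condition by $n\pi_n\to\infty$, which is strictly weaker and is necessary. The exchangeable Gaussian model serves as an illustration.

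**Keywords:** composite likelihood; Bernoulli sampling; asymptotic normality; characteristic functions

## 1 Introduction

When a multivariate likelihood is out of reach, inference can often be based on the bivariate marginals (Lindsay, 1988; Varin et al., 2011). Two costs remain. With $n$ observations of $d$ variables, the criterion has of order $nd^2$ terms, and the variance of its maximizer involves of order $d^4$ covariances. Mazo et al. (2022) reduce both costs by retaining each term independently with probability $\pi_n$. Their Theorem 3 shows that the covariances between different pairs disappear if $\pi_n$ tends to zero slowly enough. Their Theorems 1 and 2 give asymptotic normality for constant $\pi_n$ and consistency for vanishing $\pi_n$.

Related sampling schemes have been studied by several authors. Dillon and Lebanon (2010) select likelihood components with fixed probabilities, a setting in which the ordinary central limit theorem applies. Wang et al. (2022) allow a vanishing sampling fraction, but they sample whole observations and assume a concave criterion and a fourth moment condition. Alfonzetti et al. (2023) sample components inside a stochastic gradient algorithm and obtain a similar simplification of the variance, also under concavity and fourth moment conditions. Bevilacqua et al. (2026) apply thinning to spatial pairs. The fact that sparse sampling can remove the dependence between summands is older, and appears in the theory of incomplete $U$-statistics (Janson, 1984).

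The closest earlier proof is that of Mazo et al. (2022) themselves, and we know of no other proof of their Theorem 3. It builds a weighted empirical process and proves a uniform law of large numbers by bracketing. It then checks Lindeberg's condition through the Cauchy–Schwarz and Hoeffding inequalities, and concludes with a general linearization theorem for M-estimators.

Our proof starts from the following observation. The contribution of one data point is either zero or one of finitely many fixed random variables, and each of the latter is selected with probability at most $\pi_n$. The Taylor remainder of its characteristic function therefore carries a factor $\pi_n$. This makes the textbook proofs of the weak law of large numbers and of the central limit theorem (van der Vaart, 1998, Chapter 2) work with $n\pi_n$ in place of $n$. The other ingredients are classical and are written out in full: the covering argument of Wald (1949), the expansion of the score equation of Cramér (1946), and the bound $\log x\le2(\sqrt x-1)$, used as in van der Vaart (1998, Lemma 5.35).

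Section 2 recalls the estimator and the assumptions. Section 3 states the theorem and compares it, and its proof, with the original. Section 4 treats the Gaussian example and Section 5 concludes. The proofs are in the appendices; that of the theorem consists of Appendices A and C.

## 2 Randomized pairwise likelihood inference

### 2.1 Definition of the estimator

Let $X_1,\dots,X_n$ be independent vectors in $\mathbf R^d$ with density $f(\cdot\,;\theta_0)$, where $\theta_0$ belongs to an open set $\Theta\subset\mathbf R^q$. The dimensions $d$ and $q$ are fixed, and $\mathcal A$ is the set of pairs of variables. For $a\in\mathcal A$, let $f_a(\theta)$ be the marginal density of the pair $a$ with respect to a base measure $\nu_a$. Put $\ell_a(\theta)=\log f_a(\theta)$, with gradient $\dot\ell_a(\theta)$ and Hessian $\ddot\ell_a(\theta)$ in $\theta$. These are regarded as functions of an observation, and they are evaluated at $X_1$ inside expectations.

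Let $W_{ni}^{(a)}$, $1\le i\le n$, $a\in\mathcal A$, be Bernoulli variables with parameter $\pi_n\in(0,1]$, independent of each other and of the data. For a family $g=(g_a)_{a\in\mathcal A}$ of functions of an observation, put

$$
M_ng=\frac1m\sum_{i=1}^n\sum_{a\in\mathcal A}W_{ni}^{(a)}g_a(X_i),\qquad m=n\pi_n .
$$

The randomized pairwise log-likelihood is $L_n(\theta)=M_n\ell(\theta)$. Fix a compact set $\Lambda\subset\Theta$ containing $\theta_0$. A maximum randomized pairwise likelihood estimator (MRPLE) is a random point $\hat\theta_n$ of $\Lambda$ at which $L_n$ attains its maximum over $\Lambda$.

### 2.2 Assumptions

We work under the two assumptions of Mazo et al. (2022). As usual when log-densities are differentiated, the set where $f_a(\theta)$ is positive is understood not to depend on $\theta$.

**Assumption 1.** *For every $a\in\mathcal A$ and $\theta\in\Theta$, the partial derivatives of $\ell_a(\theta)$ of orders one to three exist and have finite second moments. Those of order three are bounded in absolute value, uniformly over $\Theta$, by a function $\Psi_a$ with $\mathrm E\,\Psi_a^2<\infty$. The integral $\int f_a(\theta)\,\mathrm d\nu_a$ may be differentiated twice under the integral sign.*

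Define

$$
S=\sum_a\mathrm E\,\dot\ell_a(\theta_0)\dot\ell_a(\theta_0)^\top,\qquad
C=\sum_{a\ne b}\mathrm E\,\dot\ell_a(\theta_0)\dot\ell_b(\theta_0)^\top .
$$

Differentiating $\int f_a(\theta)\,\mathrm d\nu_a=1$ once and twice gives

$$
\mathrm E\,\dot\ell_a(\theta_0)=0,\qquad \sum_a\mathrm E\,\ddot\ell_a(\theta_0)=-S. \tag{1}
$$

**Assumption 2.** *The function $\theta\mapsto\sum_a\mathrm E\,\ell_a(\theta)$ has only one maximizer.*

By Jensen's inequality, this maximizer is $\theta_0$. No other parameter can then have the same bivariate marginals as $\theta_0$, so that

$$
D(\theta):=\sum_a\int\Big(\sqrt{f_a(\theta)}-\sqrt{f_a(\theta_0)}\Big)^2\mathrm d\nu_a>0\qquad\text{for }\theta\ne\theta_0. \tag{2}
$$

## 3 Asymptotic properties

### 3.1 The main result

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $n\pi_n\to\infty$, and let $\hat\theta_n$ be a MRPLE.*

*(i) The estimator $\hat\theta_n$ converges to $\theta_0$ in probability.*

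*(ii) If moreover $\theta_0$ is interior to $\Lambda$, $S$ is invertible and $\pi_n\to\pi\in[0,1]$, then*

$$
\sqrt{n\pi_n}\,(\hat\theta_n-\theta_0)\xrightarrow{d}N\big(0,\;S^{-1}+\pi S^{-1}CS^{-1}\big).
$$

Invertibility of $S$ is implicit in the original statements, whose conclusions involve $S^{-1}$. Part (i) contains Theorem 2 of Mazo et al. (2022). Part (ii) with constant $\pi_n$ is their Theorem 1, after division by $\sqrt\pi$.

**Remark 1.** *The proof also shows that $-\nabla^2L_n(\hat\theta_n)\to S$ in probability; see (5) in Appendix A. When $\pi_n\to0$, standard errors can thus be computed from the retained terms alone.*

### 3.2 The condition on the sampling parameter

Let $\Phi_a$ be the maximum of $\Psi_a$ and of the absolute values of the entries of $\dot\ell_a(\theta_0)$ and $\ddot\ell_a(\theta_0)$. Theorem 3 of Mazo et al. (2022) obtains the limit $N(0,S^{-1})$ when $\pi_n\to0$ and

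$$
\frac1{\pi_n}\,\mathrm E\left[\Phi_a^4\exp\left(-\frac{\kappa\, n\pi_n}{\sum_b\Phi_b^2}\right)\right]\to0\qquad\text{for all }\kappa>0,\ a\in\mathcal A. \tag{3}
$$

**Proposition 1.** *Let Assumption 1 hold and let $S$ be invertible.*

*(i) Condition (3) implies $n\pi_n\to\infty$.*

*(ii) Whatever the model, (3) fails for $\pi_n=(\log n)/n$.*

*(iii) If $\sqrt{n\pi_n}\,(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,S^{-1})$, then $n\pi_n\to\infty$.*

By (i), which Mazo et al. also note, their Theorem 3 follows from Theorem 1 with $\pi=0$. By (ii) and (iii), the condition $n\pi_n\to\infty$ is strictly weaker than (3) and cannot be weakened further.

### 3.3 Comparison to the original proof

Table 1 lists what each step requires. Labels in the middle column refer to the supplement of Mazo et al. (2022).

| Step | Original proof | Present proof |
|---|---|---|
| Law of large numbers | Chebyshev's inequality (Lemma E.1) | Expansion (6) to order one |
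| Central limit theorem | Two regimes; Lindeberg–Feller, Cauchy–Schwarz and Hoeffding (Lemma E.3) | Expansion (6) to order two |
| Consistency | Uniform law by bracketing (Lemma E.2), a bound on bracketing numbers, an argmax theorem | One upper bound on small balls |
| Linearization | Theorem 3.2.16 of van der Vaart and Wellner (1996), with central limit theorems for $\ddot\ell$ and $\Psi$ | The score equation |
| Admissible $\pi_n$ | Condition (3), to be checked for each model | $n\pi_n\to\infty$ |

Table 1: Ingredients of the two proofs.

Condition (3) arises in the proof of Lemma E.3. There, the Cauchy–Schwarz inequality separates a Bernoulli weight from the truncation event. This costs a factor $\pi_n^{-1/2}$ and a fourth moment, and an exponential bound is then needed to absorb the loss. Conditioning on the weights, as in Appendix C, avoids the loss altogether.

## 4 The exchangeable Gaussian example

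Let $X_1$ be centered Gaussian with unit variances and common correlation $\theta_0\in\Theta$, where $\Theta$ is an open interval whose closure lies in $(-1/(d-1),1)$. Mazo et al. (2022, Section 4.1) ask whether the MRPLE with $\pi_n=n^{-\alpha}$ is asymptotically normal for every $0<\alpha<1$. They prove it for $\alpha\le1/4$, by means of the integral estimates of their Appendix H. Theorem 1 gives the whole range.

**Corollary 1.** *In this model, if $\theta_0$ is interior to $\Lambda$ and $\pi_n=n^{-\alpha}$ with $0<\alpha<1$, then*

$$
n^{(1-\alpha)/2}(\hat\theta_n-\theta_0)\xrightarrow{d}N\left(0,\ \frac{2(1-\theta_0^2)^2}{d(d-1)(1+\theta_0^2)}\right).
$$

## 5 Conclusions

In fixed dimension, the first-order theory of the randomized pairwise likelihood needs no more machinery than that of the ordinary likelihood, with $n\pi_n$ as the sample size. The tails of the model place no further restriction on the sampling parameter. Indeed, the proof uses second moments only for the scores at $\theta_0$, and first moments elsewhere. It does rely on the number of pairs being fixed, and says nothing about the regime $d\to\infty$.

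## References

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2023). When composite likelihood meets stochastic approximation. arXiv:2310.04165.

Bevilacqua, M., F. Cuevas-Pacheco, and C. Caamaño-Carrillo (2026). Fast stochastic nearest neighbor pairwise composite likelihood for massive spatial datasets. arXiv:2607.06142.

Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

Dillon, J. V. and G. Lebanon (2010). Stochastic composite likelihood. *Journal of Machine Learning Research 11*, 2597–2633.

Janson, S. (1984). The asymptotic distributions of incomplete $U$-statistics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 66*, 495–505.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemporary Mathematics 80*, 221–239.

Mazo, G., D. Karlis, and A. Rau (2022). A randomized pairwise likelihood method for complex statistical inferences. Preprint hal-03126620v3, with supplement. A later version appeared in the *Journal of the American Statistical Association* (2024), 2317–2327. All numbering and comparisons here refer to the 2022 version.

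van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Varin, C., N. Reid, and D. Firth (2011). An overview of composite likelihood methods. *Statistica Sinica 21*(1), 5–42.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics 20*(4), 595–601.

Wang, J., J. Zou, and H. Wang (2022). Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. arXiv:2205.08588.

## A Proof of the theorem

The random weights enter only through the following lemma, proved in Appendix C.

**Lemma A.1.** *Let $m=n\pi_n\to\infty$ and let $g_a$, $a\in\mathcal A$, be real functions.*

*(i) If every $g_a$ is integrable, then $M_ng\to\mu:=\sum_a\mathrm E\,g_a$ in probability.*

*(ii) If every $g_a$ is centered and square integrable and $\pi_n\to\pi$, then $\sqrt m\,M_ng\xrightarrow{d}N(0,\sigma^2)$, where $\sigma^2=\sum_a\mathrm E\,g_a^2+\pi\sum_{a\ne b}\mathrm E\,g_ag_b$.*

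Balls are taken in the norm $|h|=\sum_j|h_j|$, and $\|\cdot\|$ is the largest absolute entry of a vector or matrix. If $\theta+h$ lies in a ball centered at $\theta$ and contained in $\Theta$, the mean value theorem, applied one coordinate at a time, gives

$$
\|\ddot\ell_a(\theta+h)-\ddot\ell_a(\theta)\|\le|h|\,\Psi_a. \tag{4}
$$

In particular, $\ell_a$ is twice continuously differentiable.

### Proof of Theorem 1 (i)

Fix $\theta\ne\theta_0$ and take $0<r\le1$ such that the ball of radius $r$ about $\theta$ lies in $\Theta$. Put $K_a=\|\dot\ell_a(\theta)\|+\|\ddot\ell_a(\theta)\|+\Psi_a$. Taylor's formula and (4) give $\ell_a(\theta+h)\le\ell_a(\theta)+rK_a$ for $|h|<r$. Since $\log x\le2(\sqrt x-1)$,

$$
\ell_a(\theta+h)-\ell_a(\theta_0)\le g_a:=2\left(\sqrt{f_a(\theta)/f_a(\theta_0)}-1\right)+rK_a .
$$

Each $g_a$ is integrable, because $\mathrm E\sqrt{f_a(\theta)/f_a(\theta_0)}=\int\sqrt{f_a(\theta)f_a(\theta_0)}\,\mathrm d\nu_a\le1$. Expanding the square in (2) gives $\sum_a\mathrm E\,g_a=-D(\theta)+r\sum_a\mathrm E\,K_a$. Choose $r$ so small that this is negative.

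If $|\hat\theta_n-\theta|<r$, then $0\le L_n(\hat\theta_n)-L_n(\theta_0)\le M_ng$. By Lemma A.1 (i), the probability of this event tends to zero. For any $\varepsilon>0$, finitely many such balls cover the compact set $\{\theta\in\Lambda:|\theta-\theta_0|\ge\varepsilon\}$. Hence $P(|\hat\theta_n-\theta_0|\ge\varepsilon)\to0$. $\square$

### Proof of Theorem 1 (ii)

Put $h_n=\hat\theta_n-\theta_0$ and fix an open ball about $\theta_0$ contained in $\Lambda$. By (i), it contains $\hat\theta_n$ with probability tending to one, and we argue on this event. The gradient $M_n\dot\ell(\hat\theta_n)$ is then zero, so

$$
M_n\dot\ell(\theta_0)=H_nh_n,\qquad H_n=-\int_0^1M_n\ddot\ell(\theta_0+uh_n)\,\mathrm du .
$$

By Lemma A.1 (i) and (1), $M_n\ddot\ell(\theta_0)\to-S$ and $M_n\Psi\to\sum_a\mathrm E\,\Psi_a$ in probability. Therefore, by (4),

$$
\sup_{0\le u\le1}\|M_n\ddot\ell(\theta_0+uh_n)+S\|\le\|M_n\ddot\ell(\theta_0)+S\|+|h_n|\,M_n\Psi\xrightarrow{P}0. \tag{5}
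$$

Thus $H_n\to S$ in probability, and $H_n$ is invertible with probability tending to one.

By (1), Lemma A.1 (ii) applies to $g_a=v^\top\dot\ell_a(\theta_0)$ for every $v\in\mathbf R^q$, with $\sigma^2=v^\top(S+\pi C)v$. The Cramér–Wold device gives $\sqrt m\,M_n\dot\ell(\theta_0)\xrightarrow{d}N(0,S+\pi C)$. By Slutsky's lemma,

$$
\sqrt m\,h_n=H_n^{-1}\sqrt m\,M_n\dot\ell(\theta_0)\xrightarrow{d}N\big(0,\,S^{-1}(S+\pi C)S^{-1}\big).\qquad\square
$$

## B Proofs of the proposition and the corollary

### Proof of Proposition 1

Since $S\ne0$, there are $a\in\mathcal A$ and $c>0$ with $p:=P(\Phi_a\ge c)>0$. For $\kappa=c^2/2$, the left-hand side of (3) is at least $pc^4\pi_n^{-1}e^{-n\pi_n/2}$. As $\pi_n\le1$, this can tend to zero only if $n\pi_n\to\infty$, which proves (i). For $\pi_n=(\log n)/n$ the bound equals $pc^4\sqrt n/\log n$, which proves (ii).

If $n\pi_n$ is bounded along a subsequence, then $\sqrt{n\pi_n}\,(\hat\theta_n-\theta_0)$ stays in a fixed bounded set along it, because $\Lambda$ is compact. This excludes the limit $N(0,S^{-1})$ and proves (iii). $\square$

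### Proof of Corollary 1

For $a=\{j,k\}$, put $U=(X_{1j}+X_{1k})/\sqrt2$ and $V=(X_{1j}-X_{1k})/\sqrt2$. Under $\theta$, these are independent centered Gaussian variables with variances $1+\theta$ and $1-\theta$, and

$$
\ell_a(\theta)=\text{constant}-\frac12\log(1-\theta^2)-\frac{U^2}{2(1+\theta)}-\frac{V^2}{2(1-\theta)} .
$$

Uniformly over $\Theta$, the first three derivatives are bounded by a multiple of $1+U^2+V^2$, and the density is bounded by a multiple of $e^{-(U^2+V^2)/4}$. This gives Assumption 1. Distinct parameters have distinct bivariate laws, so Assumption 2 follows from the strict form of Jensen's inequality. Finally,

$$
\mathrm E\,\dot\ell_a(\theta_0)^2=\frac1{2(1+\theta_0)^2}+\frac1{2(1-\theta_0)^2}=\frac{1+\theta_0^2}{(1-\theta_0^2)^2},
$$

and $S$ is $d(d-1)/2$ times this number. Apply Theorem 1 with $\pi=0$. $\square$

## C Proof of the lemma

We use two standard facts. If $\mathrm E|Z|^k<\infty$, then $\mathrm E\,e^{\mathrm isZ}=\sum_{j=0}^k(\mathrm is)^j\,\mathrm EZ^j/j!+o(|s|^k)$ as $s\to0$. If characteristic functions converge pointwise to that of some law, the corresponding variables converge in distribution to that law (Lévy's continuity theorem).

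The variable $mM_ng$ is a sum of $n$ independent copies of $Y_n=\sum_aW_{n1}^{(a)}g_a(X_1)$. Let $k=1$ in case (i) and $k=2$ in case (ii). For $B\subset\mathcal A$, let $\rho_B(s)=o(|s|^k)$ be the remainder in the above expansion for $Z=\sum_{a\in B}g_a(X_1)$. It does not depend on $n$, and $\rho_\emptyset=0$.

Condition on the set $\{a:W_{n1}^{(a)}=1\}$. This set is independent of $X_1$, and it equals a given nonempty $B$ with probability at most $\pi_n$. Hence

$$
\left|\mathrm E\,e^{\mathrm isY_n}-\sum_{j=0}^k\frac{(\mathrm is)^j}{j!}\,\mathrm EY_n^j\right|\le\pi_n\sum_{B\ne\emptyset}|\rho_B(s)|. \tag{6}
$$

Fix $t\in\mathbf R$ and take $s=t/m^{1/k}$. The right-hand side of (6) is then $\pi_n\,o(1/m)=o(1/n)$.

In case (i), $\mathrm EY_n=\pi_n\mu$, so

$$
\mathrm E\,e^{\mathrm itM_ng}=\left(1+\frac{\mathrm it\mu+o(1)}n\right)^n\to e^{\mathrm it\mu}.
$$

Thus $M_ng$ converges to the constant $\mu$ in distribution, and hence in probability.

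In case (ii), $\mathrm EY_n=0$ and $\mathrm EY_n^2=\pi_n\sum_a\mathrm E\,g_a^2+\pi_n^2\sum_{a\ne b}\mathrm E\,g_ag_b=\pi_n(\sigma^2+o(1))$, so

$$
\mathrm E\,e^{\mathrm it\sqrt m\,M_ng}=\left(1-\frac{t^2\sigma^2/2+o(1)}n\right)^n\to e^{-t^2\sigma^2/2}.\qquad\square
$$
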